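\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gP}{\mathcal P}
\newcommand{\gE}{\mathcal E}
\newcommand{\gW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newcommand{\oY}{\overline Y}
\newcommand{\uY}{\underline Y}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\Not}{\mathsf{Not}}
\newcommand{\Other}{\mathsf{Other}}
\newcommand{\En}{\mathsf{Enable}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Lin}{\mathsf{Line}}
\newcommand{\Pass}{\mathsf{Pass}}
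\newcommand{\Out}{\mathsf{Out}}
\allowdisplaybreaks

\title{Optimal Sample Complexity for $s$-Rectangular Robust MDP\\ and Discounted Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust policies are often trained against several simulators of the same system. We study a discounted robust Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, whose $s$-rectangular uncertainty set is spanned by $B$ unknown kernels. This model is a discounted zero-sum Markov game. The known lower bound for finding an $\epsilon$-optimal policy is of order $S(A+B)H^3/\epsilon^2$ samples, and the known algorithms exceed it by a factor of $\min\{A,B\}$ or of $H$. We prove that this loss is unavoidable. When $S\ge\min\{A,B,H\}^7$, the minimax sample complexity with a generative model is
\[
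\tilde\Theta\left(\frac{S(A+B)\,\min\{A,B,H\}\,H^3}{\epsilon^2}\right).
\]
We also give an online policy optimization algorithm that needs no generative model. It has regret $\tilde O(\sqrt{H^3S(A+B)K})$ over $K$ episodes and finds a stationary $\epsilon$-optimal policy from $\tilde O(S(A+B)H^4/\epsilon^2)$ samples. Both bounds are optimal up to logarithms when $\min\{A,B\}\ge H$ and $S\ge H^7$.
\end{abstract}

\section{Introduction}
A policy trained by reinforcement learning (RL) in one environment can perform poorly once the dynamics change. Robust MDPs guard against this by scoring a policy under the worst kernel of an uncertainty set \citep{iyengar,nilim,wiesemann}. A basic statistical question is how much extra experience this protection costs.

\citet{dong} posed this question for an online learner. They proposed policy optimization, because optimal policies for $s$-rectangular sets can be randomized. Their learner sees only a nominal kernel. \citet{lu} later showed that such a learner has no useful regret guarantee without further assumptions, since nature can steer toward states that the nominal system does not visit. We therefore let the learner train on the perturbed dynamics too, as is done in domain randomization and adversarial training. It has $B$ black-box simulators and may use any of them at each step. The uncertainty set is the $s$-rectangular hull of their kernels.

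This problem is that of learning a discounted zero-sum Markov game, and its sample complexity has been open even with a generative model. An ordinary MDP needs $\tilde\Theta(SAH^3/\epsilon^2)$ samples \citep{azar}. For games, \citet{zhang} proved a lower bound of order $S(A+B)H^3/\epsilon^2$ and an upper bound of order $SABH^3/\epsilon^2$. Algorithms whose cost is additive in $A$ and $B$ are also known \citep{bai,jin,li22}, but in the discounted setting they pay at least $H^4$. If the lower bound were tight, robustness to as many as $A$ models would be free.
\begin{center}
\textit{Can a robust policy be learned with the horizon dependence of an ordinary MDP,\\ at a cost that is additive in the numbers of actions and models?}
\end{center}

We show that it cannot, and we determine the true cost up to logarithms. Our main result raises the lower bound by a factor of $\min\{A,B,H\}$ once the state space is polynomially large in this factor. When $\min\{A,B\}\le H$, it follows that sampling every action in every simulator equally often is already optimal. When $\min\{A,B\}\ge H$, the right power of the horizon is four.

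For the second regime we give an online policy optimization algorithm that meets the lower bound and returns a stationary policy. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\caption{Number of transitions needed for an $\epsilon$-optimal policy, without logarithms. ``GM'' stands for a generative model. Starred rows are finite-horizon results applied with horizon $\tilde O(H)$, and they return non-stationary policies. The last row assumes $S\ge\min\{A,B,H\}^7$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Access & Type & Sample complexity\\ \hline
\citet{zhang} & GM & upper & $SABH^3/\epsilon^2$\\
\citet{li22}$^*$ & GM & upper & $S(A+B)H^4/\epsilon^2$\\
\citet{jin}$^*$ & online & upper & $S(A+B)H^6/\epsilon^2$\\
\textbf{Theorem~\ref{thm:up}} & online & upper & $S(A+B)H^4/\epsilon^2$\\ \hline
\citet{zhang} & GM & lower & $S(A+B)H^3/\epsilon^2$\\
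\textbf{Theorem~\ref{thm:low}} & GM & lower & $S(A+B)\min\{A,B,H\}H^3/\epsilon^2$\\ \hline
\end{tabular}
\end{table}

\section{Related work}
\paragraph{RL with robust MDP}
Most statistical results concern a ball around one nominal kernel, accessed through a generative model \citep{panaganti,shi} or online under structural assumptions \citep{lu,he}. \citet{li26} study $s$-rectangular sets inside the hull of unknown generating kernels and obtain $\tilde O(\epsilon^{-2})$ rates on continuous state spaces. Another line lets an opponent choose the dynamics during learning \citep{tian,appel,liu26}. In our setting the learner chooses them.

\paragraph{Learning zero-sum Markov games}
See \citet{chen} for a recent survey. Discounted turn-based games have the same $H^3$ dependence as MDPs \citep{sidford}. For simultaneous moves, \citet{zhang} show that the product $AB$ is necessary if the samples are drawn without knowledge of the rewards, and they leave the general case open. Our lower bound holds for fully adaptive learners that know the rewards. The $H^4$ rate of \citet{li22} is optimal for finite-horizon games with a separate kernel at each of the $H$ steps. There the fourth power is already needed for MDPs, and for MDPs it disappears in the discounted setting.

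\paragraph{Techniques}
Our algorithm follows V-learning \citep{bai,jin}, with its monotone updates and with slowly growing batches as in \citet{mao}. Its bandit routine uses the log-barrier and a bias that grows with the inverse probabilities, ideas due to \citet{lee} and \citet{foster}. The lower bound uses the noise model of \citet{azar}. Its hidden pointers are inspired by separations in query complexity \citep{goos,aaronson}, and they are generated by a tree of random functions in the manner of \citet{ggm}. The new ingredient is a stationary game that forces the learner to solve the same states again under many different kernels.

\section{Robust MDP and uncertainty sets}
\paragraph{Robust Markov decision process}
The state space $\gS$ and action space $\gA$ have sizes $S$ and $A$. The reward $r(s,a)\in[0,1]$, the initial state $s_0$ and the discount factor $\gamma\in[1/2,1)$ are known, and $H=1/(1-\gamma)$. The kernels $P^1,\dots,P^B$ are unknown. For $\nu\in\Delta([B])$ write $P^\nu=\sum_b\nu(b)P^b$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the problem parameters.

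\begin{defn}[$s$-rectangular uncertainty set spanned by $B$ kernels]
The uncertainty set at state $s$ is $\gP(s)=\{P^\nu(\cdot\mid s,\cdot):\nu\in\Delta([B])\}$.
\end{defn}

\paragraph{Robust value and Bellman equation}
At each step nature picks an element of $\gP(s)$, knowing the history but not the current action. The robust value $V^\pi(s)$ is the smallest expected discounted return of $\pi$ over nature's strategies, and $V^*=\sup_\pi V^\pi$. For stationary $\pi$, the function $V^\pi$ is the fixed point of the monotone contraction
\[
(\mathcal T^\pi V)(s)=\min_{b}\sum_a\pi(a\mid s)\big(r(s,a)+\gamma P^b(\cdot\mid s,a)V\big).
\]
The function $V^*$ is the value of the zero-sum game in which the agent picks $a$ and nature picks $b$ simultaneously \citep{shapley,wiesemann}:
\begin{equation}\label{eq:bellman}
V^*(s)=\max_{\mu\in\Delta(\gA)}\ \min_{\nu\in\Delta([B])}\ \sum_a\mu(a)\big(r(s,a)+\gamma P^\nu(\cdot\mid s,a)V^*\big).
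\end{equation}
The maximum and the minimum can be exchanged. A policy $\pi$ is $\epsilon$-optimal if $V^*(s_0)-V^\pi(s_0)\le\epsilon$.

\paragraph{Learning protocols and regret}
With a \emph{generative model}, the learner adaptively names triples $(s,a,b)$ and receives samples $s'\sim P^b(\cdot\mid s,a)$. Let $N^*(\epsilon)$ be the least number of samples with which some learner returns an $\epsilon$-optimal policy with probability at least $9/10$ on every instance.

In the \emph{online} protocol, each episode starts at $s_0$. The learner picks $(a,b)$ at the current state and moves to the sampled state. After each step the episode continues with probability $\theta=\sqrt\gamma$, so its mean length is between $H$ and $2H$. Any learner that can reset to $s_0$ can arrange this. Before episode $k$ the learner reports a policy $\pi_k$, which may differ from its exploratory behavior, and
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_0)-V^{\pi_k}(s_0)\big).
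\]

\section{Algorithm}
The algorithm keeps an upper estimate $\oV$ of $V^*$, a stationary policy $\pi$, and a lower estimate $\uV$ of $V^\pi$. The visits to each state are split into batches. During a batch, one bandit routine picks actions and another picks kernels.

\paragraph{Policy improvement step}
Fix parameters $\lambda$ and $\iota$. In a batch of length $\ell$, the agent's routine starts from the uniform distribution $\mu_1$. In round $t$ it draws $a_t\sim\mu_t$ and receives a gain $Y_t$. With $\rho_0(a)=0$ and $\rho_t(a)=\max_{\tau\le t}1/\mu_\tau(a)$, it sets
\begin{align}
g_t(a)&=\frac{\lambda}{\iota}\,(Y_t+8\lambda Y_t^2)\,\frac{\mathbb I\{a_t=a\}}{\mu_t(a)}+\frac{\rho_t(a)-\rho_{t-1}(a)}4,\nonumber\\
\mu_{t+1}&=\mathop{\arg\max}_{\mu\in\Delta(\gA),\ \mu\ge1/(A\ell)}\ \langle\mu,g_t\rangle-D(\mu,\mu_t),\label{eq:omd}
\end{align}
where $D$ is the Bregman divergence of $-\sum_a\log\mu(a)$. Nature's routine is the same with $B$ arms, and we call its iterates $\nu_t$. The log-barrier makes the error depend only on the squared gains that are actually observed. This is what gives the optimal power of $H$.

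\paragraph{Robust policy evaluation}
Consider a step from $s$ to $s'$, and let $\chi\in\{0,1\}$ indicate that the episode continues. Define
\begin{equation}\label{eq:td}
\oY=r(s,a)+\theta\chi\oV(s')-\oV(s),\qquad \uY=r(s,a)+\theta\chi\uV(s')-\uV(s).
\end{equation}
Note that $\E[\theta\chi]=\gamma$. When a batch of length $\ell$ ends at $s$, we sum over that batch to get
\begin{equation}\label{eq:cand}
\overline q=\oV(s)+\frac1\ell\sum(\oY+13\lambda\oY^2)+\frac{2A\iota^2}{\lambda\ell},\qquad
\underline q=\uV(s)+\frac1\ell\sum(\uY-13\lambda\uY^2)-\frac{2B\iota^2}{\lambda\ell}.
\end{equation}

\begin{algorithm}[h]
\caption{Two-sided policy optimization}\label{alg}
\begin{algorithmic}
\STATE Set $\oV\equiv H$, $\uV\equiv0$, $\pi$ uniform, and batch lengths $\ell(s)=\lceil2H\rceil$.
\FOR{$k=1,\dots,K$}
\STATE Report $\pi_k=\pi$ and set $s=s_0$.
\REPEAT
\STATE Draw $a$ and $b$ independently from the two routines at $s$. Observe $s'$ and $\chi$.
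\STATE Compute (\ref{eq:td}). Give the gain $\oY$ to the agent's routine and $-\uY$ to nature's.
\IF{the batch at $s$ now has $\ell(s)$ visits}
\STATE Compute (\ref{eq:cand}) and set $\oV(s)\leftarrow\min\{\oV(s),\max\{\overline q,0\}\}$.
\STATE If $\underline q>\uV(s)$, set $\uV(s)\leftarrow\min\{\underline q,H\}$ and let $\pi(\cdot\mid s)$ be the batch average of $\mu_t$.
\STATE Set $\ell(s)\leftarrow\lfloor(1+\frac1{2H})\ell(s)\rfloor$ and restart both routines at $s$.
\ENDIF
\STATE $s\leftarrow s'$.
\UNTIL{$\chi=0$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
\subsection{Upper bound under online interaction}
\begin{thm}[Regret of Algorithm~\ref{alg}]\label{thm:up}
Let $\delta\in(0,1)$, $\iota=10\log(2SABHK/\delta)$ and $\lambda=\min\{1/(64H),\ \iota\sqrt{S(A+B)/(HK)}\}$. With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)=O\Big(\iota^2\sqrt{H^3S(A+B)K}+\iota^3H^2S(A+B)\Big),
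\]
and $V^*(s_0)-V^{\pi_K}(s_0)$ is at most $1/K$ times this bound. Hence, for every $\epsilon\in(0,H]$, the algorithm finds a stationary $\epsilon$-optimal policy from $\tilde O(S(A+B)H^4/\epsilon^2)$ transitions.
\end{thm}

\begin{rem}
Up to logarithms, the second term dominates only when the first already exceeds the trivial bound $HK$. The regret is therefore $\tilde O(\sqrt{H^3S(A+B)K})$ for all $K$.
\end{rem}

The proof is in Appendix~\ref{app:up}. Its main step is a pathwise bound of $\tilde O(H^2)$ per episode, on average, for the squared temporal differences.

\subsection{Lower bound with a generative model}
\begin{thm}[Lower bound]\label{thm:low}
There are absolute constants $c,M_0>0$ with the following property. Let $M=\min\{A,B,H,S^{1/7}\}\ge M_0$ and $0<\epsilon\le cH$. Suppose that a learner with a generative model draws at most
\[
c\,\frac{S(A+B)\,M\,H^3}{\epsilon^2\log^7M}
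\]
samples. Then on some instance its policy fails to be $\epsilon$-optimal with probability at least $1/7$. The policy may be randomized and history dependent.
\end{thm}

\begin{cor}[Minimax rates]\label{cor}
Let $\min\{A,B,H\}\ge M_0$ and $S\ge\min\{A,B,H\}^7$.
\begin{enumerate}
\item For $\epsilon\in(0,1]$, we have $N^*(\epsilon)=\tilde\Theta\big(S(A+B)\min\{A,B,H\}H^3/\epsilon^2\big)$.
\item If $\min\{A,B\}\ge H$ and $K\ge HS(A+B)$, the minimax expected regret in the online protocol is $\tilde\Theta(\sqrt{H^3S(A+B)K})$.
\end{enumerate}
\end{cor}

\begin{rem}
The agent's half of an $\epsilon$-Nash equilibrium is $2\epsilon$-optimal. Theorem~\ref{thm:low} therefore also rules out learning equilibria of discounted zero-sum Markov games from $\tilde O(S(A+B)H^3/\epsilon^2)$ samples.
\end{rem}

The proofs are in Appendices~\ref{app:low} and~\ref{app:cor}. We describe the idea for $A\ge B$. A \emph{gate} is a set of states that stores one bit for each kernel. The bit says whether one hidden action is slightly better under that kernel. Reading one bit of every gate costs about $SAH^3/\epsilon^2$ samples, and we want to force $J\approx M$ such passes.

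The difficulty is that a gate exposes only one of its bits at a Bellman fixed point. We split the gates into groups and use $J$ stages. In stage $j$, one group has its $j$th bit equal to one in all of its gates, and every other group has a single zero, called its defect. Finding the special group requires reading a constant fraction of the gates. Certifying it requires only that group and the defects, so nearly all gates can be reused in the next stage.

To reuse them, the game must know where the defects are, and this information must be hidden from the learner. We compute the defect positions from the name of the special group through a binary tree of random tables. A table is made more expensive to read in proportion to the number of groups below it. Using the tables is then no cheaper, up to logarithms, than searching the gates.

\section{Conclusion and future directions}
On large state spaces, the cost of learning a robust policy against $B$ unknown models exceeds the additive rate $S(A+B)H^3/\epsilon^2$ by a factor of $\min\{A,B,H\}$. When both players have at least $H$ choices, online policy optimization attains the optimal rate.

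Several questions remain. We have not optimized the requirement on $S$ or the logarithms, and we do not know the exact rate for small state spaces. When $\min\{A,B\}<H$, the matching upper bound uses a generative model. Our lower bound also does not settle online learning in finite-horizon games with a different kernel at every step.

\begin{thebibliography}{99}\small
\bibitem[Aaronson et~al.(2016)]{aaronson} S.~Aaronson, S.~Ben-David, and R.~Kothari. Separations in query complexity using cheat sheets. In \emph{STOC}, 2016.
\bibitem[Appel and Kosoy(2025)]{appel} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bai et~al.(2020)]{bai} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. In \emph{NeurIPS}, 2020.
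\bibitem[Chen et~al.(2026)]{chen} Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
\bibitem[Dong et~al.(2022)]{dong} J.~Dong, J.~Li, B.~Wang, and J.~Zhang. Online policy optimization for robust MDP. arXiv:2209.13841, 2022.
\bibitem[Foster et~al.(2020)]{foster} D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.
\bibitem[Goldreich et~al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 33(4), 1986.
\bibitem[G\"o\"os et~al.(2015)]{goos} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Deterministic communication vs.\ partition number. In \emph{FOCS}, 2015.
\bibitem[He et~al.(2025)]{he} Y.~He, Z.~Liu, W.~Wang, and P.~Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. In \emph{ICML}, 2025.
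\bibitem[Iyengar(2005)]{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.
\bibitem[Jin et~al.(2024)]{jin} C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent reinforcement learning. \emph{Mathematics of Operations Research}, 49(4), 2024.
\bibitem[Lee et~al.(2020)]{lee} C.-W. Lee, H.~Luo, C.-Y. Wei, and M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In \emph{NeurIPS}, 2020.
\bibitem[Li et~al.(2022)]{li22} G.~Li, Y.~Chi, Y.~Wei, and Y.~Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. In \emph{NeurIPS}, 2022.
\bibitem[Li et~al.(2026)]{li26} M.~Li, Y.~Hu, D.~Kuhn, and Y.~Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706, 2026.
\bibitem[Liu et~al.(2026)]{liu26} J.~Liu, H.~Luo, L.~J. Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
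\bibitem[Lu et~al.(2024)]{lu} M.~Lu, H.~Zhong, T.~Zhang, and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. In \emph{NeurIPS}, 2024.
\bibitem[Mao et~al.(2022)]{mao} W.~Mao, L.~F. Yang, K.~Zhang, and T.~Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. In \emph{ICML}, 2022.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.
\bibitem[Panaganti and Kalathil(2022)]{panaganti} K.~Panaganti and D.~Kalathil. Sample complexity of robust reinforcement learning with a generative model. In \emph{AISTATS}, 2022.
\bibitem[Shapley(1953)]{shapley} L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39(10), 1953.
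\bibitem[Shi et~al.(2023)]{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. In \emph{NeurIPS}, 2023.
\bibitem[Sidford et~al.(2020)]{sidford} A.~Sidford, M.~Wang, L.~F. Yang, and Y.~Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. In \emph{AISTATS}, 2020.
\bibitem[Tian et~al.(2021)]{tian} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. In \emph{ICML}, 2021.
\bibitem[Wiesemann et~al.(2013)]{wiesemann} W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1), 2013.
\bibitem[Zhang et~al.(2020)]{zhang} K.~Zhang, S.~M. Kakade, T.~Ba\c{s}ar, and L.~F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. In \emph{NeurIPS}, 2020.
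\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Number all steps by $t=1,\dots,T$, and let $t_k$ be the first step of episode $k$. Step $t$ goes from $s_t$ to $s_t'$. A subscript $t$ on an estimate denotes its value before that step.

\subsection{Good events}
Batch lengths grow by a factor of at least $1+1/(4H)$, and $\log(3HK\iota)\le\iota$. Each state therefore has at most $9H\iota$ batches of length at most $3HK\iota$. The \emph{good event} is that every episode has at most $3H\iota$ steps and that the conclusion of Lemma~\ref{lem:bandit} holds for both routines in every completed batch.

All gains satisfy $|Y|\le2H$, so that lemma applies. A union bound shows that the good event fails with probability at most
\[
Ke^{-\iota}+9SH\iota\,(A+B)\cdot2\iota\, e^{-\iota}\le\delta .
\]
We work on the good event. There $T\le3HK\iota$, and the number $n_{\rm b}$ of completed batches is at most $9SH\iota$.

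\begin{lem}\label{lem:valid}
At all times $0\le\uV\le V^\pi\le V^*\le\oV\le H$. The truncations of $\overline q$ at $0$ and of $\underline q$ at $H$ have no effect.
\end{lem}
\begin{proof}
We show by induction that $\oV\ge V^*$ and $\uV\le\mathcal T^\pi\uV$. The second inequality implies $\uV\le V^\pi$. Both hold initially. Suppose that a batch ends at $s$, and let $\bar\mu,\bar\nu$ be its average iterates. Lemma~\ref{lem:bandit} and (\ref{eq:bellman}) give
\[
\overline q\ge\max_a\frac1\ell\sum_t\big(r(s,a)+\gamma P^{\nu_t}(\cdot\mid s,a)\oV_t\big)\ge\max_a\big(r(s,a)+\gamma P^{\bar\nu}(\cdot\mid s,a)V^*\big)\ge V^*(s).
\]
The lower estimate never decreases, so the same lemma applied to nature's routine gives
\[
\underline q\le\min_b\sum_a\bar\mu(a)\big(r(s,a)+\gamma P^b(\cdot\mid s,a)\uV\big)\le H,
\]
where $\uV$ is the current estimate. Thus $\uV\le\mathcal T^\pi\uV$ holds at $s$ after the update. It persists at the other states by monotonicity.
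\end{proof}

\subsection{Regret analysis}
If $h_t:\gS\to[0,G]$ is nonincreasing in $t$, then
\begin{equation}\label{eq:tele}
\sum_t\chi_th_t(s_t')\le\sum_th_t(s_t)-\sum_kh_{t_k}(s_0)+SG.
\end{equation}
Indeed, $s_t'=s_{t+1}$ when $\chi_t=1$, and the total decrease of $h$ over all states is at most $SG$.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $\Delta_t=\oV_t-\uV_t$ and $Q=\sum_t(\oY_t^2+\uY_t^2)$. The first batches contribute at most $3SH^2$ to $\sum_t\Delta_t(s_t)$. During any later batch, $\Delta_t(s)$ is at most the difference $\overline q-\underline q$ of the preceding batch at $s$. Lengths grow by a factor of at most $1+1/(2H)$, so (\ref{eq:cand}) yields
\[
\sum_t\Delta_t(s_t)\le3SH^2+\Big(1+\frac1{2H}\Big)\Big(\theta\sum_t\chi_t\Delta_t(s_t')+13\lambda Q+\frac{2(A+B)\iota^2n_{\rm b}}\lambda\Big).
\]
We have $(1+\frac1{2H})\theta\le1$. Applying (\ref{eq:tele}), then Lemma~\ref{lem:var} and $\lambda\le1/H$, we obtain
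\[
\sum_k\Delta_{t_k}(s_0)\le4SH^2+17\lambda Q+\frac{3(A+B)\iota^2n_{\rm b}}\lambda=O\Big(\lambda H^2K\iota+\frac{S(A+B)H\iota^3}{\lambda}\Big).
\]
By Lemma~\ref{lem:valid}, the left side bounds the regret. Substituting $\lambda$ proves the first claim. The claim about $\pi_K$ follows because $\Delta_t(s_0)$ is nonincreasing. For $\epsilon\le H$ it suffices to take $K=\tilde O(H^3S(A+B)/\epsilon^2)$, and $T\le3HK\iota$.
\end{proof}

\begin{lem}\label{lem:var}
$Q=O\big(HT+H^2K+SH^3+H(A+B)\iota^2n_{\rm b}/\lambda\big)$.
\end{lem}
\begin{proof}
The final batch lengths satisfy $\sum_s\ell(s)\le\Lambda:=3SH+T/(2H)$. Put $v_t=\oV_t(s_t)$ and $X_t=v_t+\oY_t$, so that
\[
\oY_t^2=X_t^2-v_t^2-2v_t\oY_t.
\]
Since $X_t^2\le3H+\chi_t\oV_t(s_t')^2$, inequality (\ref{eq:tele}) gives $\sum_t(X_t^2-v_t^2)\le3HT+SH^2$.

Within a batch, $v_t\in[0,H]$ is constant. If a completed batch of length $\ell$ lowers $\oV(s)$ by $d\ge0$, then (\ref{eq:cand}) gives
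\[
-\sum\oY_t\le\ell d+13\lambda\sum\oY_t^2+2A\iota^2/\lambda,
\]
with sums over that batch. The terms $\ell d$ add up to at most $H\Lambda$. Incomplete batches contain at most $\Lambda$ steps, each with $|2v_t\oY_t|\le4H^2$. Altogether
\[
\sum_t\oY_t^2\le3HT+SH^2+6H^2\Lambda+26\lambda H\sum_t\oY_t^2+4HA\iota^2n_{\rm b}/\lambda .
\]
As $26\lambda H\le1/2$, this bounds $\sum_t\oY_t^2$ as claimed.

For $\uY$, repeat the argument with $v_t=H-\uV_t(s_t)$ and $X_t=v_t-\uY_t$. Since $(1-\theta)H\le1$, we now have $X_t^2\le3H+\chi_t(H-\uV_t(s_t'))^2+(1-\chi_t)H^2$. The last term adds $H^2K$ in total.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We treat $A\ge B$ first. The other case is handled at the end of Section~\ref{sec:assemble}. Let $n=2^L$ be the largest power of two that is at most $M/(64\log_2M)$, and set
\[
J=\frac n8,\qquad U=64\epsilon,\qquad f=\frac{2U}H,\qquad \beta=41f,\qquad \alpha=\frac{72f}H .
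\]
For large $M_0$ and small $c$ we have $L\ge4$, $n\le B$, $H\ge64nL$, $\beta\le1/2$ and $\alpha\le1/(2H)$.

\subsection{Building blocks}
We build a robust MDP from four kinds of nodes. Actions and kernels that are not needed at a state duplicate the first one.
\begin{itemize}
\item A \emph{max node} with at most $n$ children is a state at which the action selects the child. With up to $n^6$ children, it is a tree of such states of depth at most $6$, with no more states than children.
\item A \emph{min node} is the same, except that the kernel index selects the child.
\item A \emph{bonus node} is a state with a single child.
\item A \emph{lookup node} $g$ has children $e_1,\dots,e_q$ with $q\le n$, hidden bits $x(g,1),\dots,x(g,q)$, and a \emph{width} $m\le n^6$. It consists of a max node, also called $g$, over $m$ states called cells. From any cell, kernel $b\le q$ leads to the max node
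\[
y(g,b)=\max\{g,\ e_{b'}:b'\ne b\},
\]
whatever the action. For each $b$ we draw an independent uniform pair (cell, action). If $x(g,b)=1$, this pair together with kernel $b$ is called a \emph{needle}.
\end{itemize}
Every state has reward $1/2$, except that bonus nodes have reward $1/2+\beta$. Every transition is diverted to an absorbing sink of reward $0$ with probability $1/H$. At a needle this probability is $1/H-\alpha$ instead.

Let $V_0=1/(2(1-\gamma^2))\ge H/4$. Outside the sink define
\[
u=V^*-V_0,\qquad w=\min\{u,U\}.
\]
Each step pays at least $1/2$ and avoids the sink with probability at least $\gamma$, so $u\ge0$. In (\ref{eq:bellman}), a move toward $s'$ is worth $V_0+\gamma^2u(s')$. A bonus node adds $\beta$ to this, and a needle adds $\gamma\alpha V^*(s')\ge9f$.

\begin{lem}\label{lem:nodes}
For every node $g$, the number $w(g)+8f$ is at least
\begin{enumerate}
\item the maximum of $w$ over the children for a max node, and the minimum for a min node;
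\item $\min\{U,w(e)+\beta\}$ for a bonus node with child $e$;
\item $w(e_b)$ for a lookup node and any $b$ with $x(g,b)=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\gamma^2u\ge w-f$, each step loses at most $f$. This proves the first two parts. For the third, the agent walks to the cell of the needle of $b$ and plays its action. Against kernel $b$ it gains $9f$ and can return to $g$. Against any other kernel it can go to $e_b$. This takes at most $8$ steps, so
\[
w(g)\ge\min\{w(g)+9f,\ w(e_b)\}-8f .
\]
The minimum cannot be attained by its first argument.
\end{proof}

\subsection{Design of the hard network}
A \emph{group} is a string $c\in\{0,1\}^{2L}$, and a \emph{line} is a string $i\in\{0,1\}^{4L}$. The binary strings $v$ of length $|v|\le2L$ form a tree whose leaves are the groups. Write $v^-$ for the parent of $v$, and give the root a formal parent $\bot$. Let $L_v=4L$ at the leaves and $L_v=L$ elsewhere.

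For each \emph{stage} $j\in[J]$ draw, independently and uniformly, a \emph{seed} $c_j\in\{0,1\}^{2L}$ and a \emph{table} $F_{j,v}:\{0,1\}^L\to\{0,1\}^{L_v}$ for every $v$. Define \emph{keys} by
\[
k_j(\bot)=\text{the first $L$ bits of }c_j,\qquad k_j(v)=F_{j,v}(k_j(v^-)).
\]
The leaf key $k_j(c)$ is a line, called the \emph{defect} of group $c$ in stage $j$. The network has the following nodes, where $p\in[L_v]$, $\sigma\in\{0,1\}$, and $k$ ranges over strings of the length of the corresponding key.
\begin{align*}
\Key_j(\bot,k)&=\max\{\Pass_j(c):c\text{ begins with }k\},\\
\Bit_j(v,p,\sigma)&=\mathrm{lookup}\big(\Key_j(v^-,k):k\in\{0,1\}^L\big)\quad\text{of width }n^62^{-|v|},\\
\Key_j(v,k)&=\min\nolimits_p\Bit_j(v,p,k_p),\\
\Not_j(c,i)&=\max\nolimits_p\Bit_j(c,p,1-i_p),\\
\Other_j(c)&=\max\nolimits_{c'\ne c}\Pass_j(c'),\\
\En_j(c,i)&=\min\{\mathrm{bonus}(\Pass_j(c)),\ \Not_{j'}(c,i):j'<j\},\\
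\Gate(c,i)&=\mathrm{lookup}\big(\En_j(c,i):j\in[J]\big)\quad\text{of width }n,\\
\Lin_j(c,i)&=\max\{\Gate(c,i),\ \Key_{j'}(c,i):j'<j\},\\
\Pass_j(c)&=\min\big(\{\Lin_j(c,i):i\in\{0,1\}^{4L}\}\cup\{\Other_{j'}(c):j'<j\}\big),\\
\Out&=\min\nolimits_j\max\nolimits_c\Pass_j(c).
\end{align*}
The $\Gate$ nodes are shared by all stages. A network is either \emph{intact} or \emph{broken} at one stage. The hidden bits of stage $j$ are defined by
\begin{align*}
x(\Bit_j(v,p,\sigma),k)=1&\iff F_{j,v}(k)_p=\sigma,\\
x(\Gate(c,i),j)=0&\iff i=k_j(c),\text{ and either }c\ne c_j\text{ or stage $j$ is broken}.
\end{align*}
Breaking a stage changes exactly one bit. The graph and the rewards do not depend on the random choices.

Each level of the tree has $O(Ln^6)$ cells per stage, which gives $O(n^7L^2)$ cells in the $\Bit$ nodes. The $\Gate$ nodes have $n^7$ cells. The nodes $\Pass$, $\Other$ and $\Out$ have $O(n^7)$ children in total. All remaining max, min and bonus nodes, including the $y(g,b)$, are single states, and there are $O(n^7)$ of them. A network therefore has $O(n^7L^2)$ states.

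Call a network \emph{regular} if the seeds $c_1,\dots,c_J$ are distinct and, for every group $c$, the defects $k_1(c),\dots,k_J(c)$ are distinct. Each defect is uniform and the stages are independent, so regularity fails with probability at most
\[
\binom J2\big(n^{-2}+n^2\cdot n^{-4}\big)\le\frac1{64}.
\]

\subsection{Sample complexity analysis}\label{sec:assemble}
A sample taken at a cell of $g$ with kernel $b$, or with a duplicate of it, is a \emph{read} of the bit $(g,b)$. Its law depends only on that bit and on the position of its needle. All other samples have known laws. Put
\[
\kappa=4\alpha^2H=\Theta(\epsilon^2/H^3),\qquad \eta=\frac1{96(L+1)},\qquad T_0=\frac{\eta^4n^7A}{4\kappa}.
\]
The next two lemmas are proved in Sections~\ref{sec:gap} and~\ref{sec:hide}.

\begin{lem}\label{lem:gap}
A regular network has $u(\Out)\ge3U/4$ if it is intact, and $u(\Out)\le U/4$ if it is broken.
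\end{lem}

\begin{lem}\label{lem:stage}
Fix all bits outside stage $j$ of one network. If a learner never makes more than $T_0$ reads in that stage, then the laws of its transcript with the stage intact and with the stage broken are within total variation $1/16$.
\end{lem}

We often stop a learner just before it exceeds a budget. If $\Pb,\Pb'$ are two laws of the full transcript and $\Pb_{\rm st},\Pb'_{\rm st}$ are those of the stopped transcript, then
\begin{equation}\label{eq:stop}
\TV(\Pb,\Pb')\le\Pb(\text{the learner is stopped})+\TV(\Pb_{\rm st},\Pb'_{\rm st}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $R$ pairs of independent networks with a common sink. Each pair has a decision state, where action $1$ leads to $\Out$ of the first network and the other actions lead to $\Out$ of the second. The state $s_0$ moves to a uniformly random decision state. These moves are not diverted. Since $S\ge(64nL)^7$, we can take $R=\Omega(S/(n^7L^2))$ and pad with unreachable states. In each pair, draw an independent uniform $(z,j)\in\{1,2\}\times[J]$ and break stage $j$ of network $z$.

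Call a pair \emph{lost} if both networks are regular and the returned policy $\pi$ enters network $z$ from the decision state with probability at least $1/2$. Nature can hold the agent to $V^*$ from either $\Out$ node. If a fraction $\phi$ of the pairs is lost, Lemma~\ref{lem:gap} therefore gives
\[
V^*(s_0)-V^\pi(s_0)\ge\gamma^2\phi\cdot\frac12\cdot\frac U2\ge\frac{\phi U}8=8\phi\epsilon .
\]

Suppose that the learner draws at most $RJT_0/128$ samples. Fix a pair, and stop the learner before it makes more than $JT_0/8$ reads in that pair. If stopped, it returns a fixed policy. At most $1/16$ of the pairs can exceed this budget, so the probability of stopping is at most $1/16$ on average over the pairs.

For the stopped learner, let $\Pb_{z,j}$ be the law of the transcript given $(z,j)$. Let $\Pb^\circ$ be the law when both networks of this pair are intact. By (\ref{eq:stop}) and Lemma~\ref{lem:stage},
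\[
\TV(\Pb^\circ,\Pb_{z,j})\le\Pb^\circ\big(\text{more than $T_0$ reads in stage $j$ of network $z$}\big)+\frac1{16}.
\]
At most $J/8$ of the $2J$ stages receive more than $T_0$ reads, so the average over $(z,j)$ is at most $1/8$. Under $\Pb^\circ$ the policy is independent of $z$, and with probability at least $1/2$ it gives network $z$ weight at least $1/2$. Hence, for the original learner,
\[
\E\phi\ge\frac12-\frac18-\frac1{16}-\frac1{32}>\frac14 .
\]
It follows that $\phi>1/8$ with probability at least $1/7$, and then $\pi$ is not $\epsilon$-optimal. Some fixed instance has at least this failure probability. Finally,
\[
\frac{RJT_0}{128}=\Omega\Big(\frac{SA\,nH^3}{\epsilon^2L^6}\Big)=\Omega\Big(\frac{S(A+B)MH^3}{\epsilon^2\log^7M}\Big).
\]

If $B>A$, exchange the roles of actions and kernels inside the networks. Replace each reward $r$ there, and at the sink, by $1-r$. Rewards depend only on the state, so this is again a robust MDP, and by the minimax theorem each value $V$ becomes $H-V$. The two networks of a pair still differ by at least $U/2$, and now the intact one is worse. The same proof applies with $B$ in place of $A$ and with the intact network in the definition of a lost pair.
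\end{proof}

\subsection{Values of intact and broken networks}\label{sec:gap}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The \emph{true} nodes of stage $j$ are
\[
\Key_j(v,k_j(v)),\quad \Bit_j(v,p,k_j(v)_p),\quad \Not_j(c,i)\text{ for }i\ne k_j(c),\quad \Other_j(c)\text{ for }c\ne c_j,
\]
together with $\Pass_j(c_j)$ if the stage is not broken. Here $v=\bot$ is allowed in $\Key$. All other nodes of these five families are \emph{false}.

\paragraph{Intact network}
Let $h_j=U-32fj(L+2)$. We show by induction that $w\ge h_j$ at the true nodes of stages $1,\dots,j$. We use Lemma~\ref{lem:nodes} at every node.

Put $c=c_j$ and $y=w(\Pass_j(c))$. The nodes $\Other_{j'}(c)$ with $j'<j$ are true by regularity. Consider a line $i$. If $i=k_{j'}(c)$ for some $j'<j$, then $\Lin_j(c,i)$ has the true child $\Key_{j'}(c,i)$. Otherwise all $\Not_{j'}(c,i)$ with $j'<j$ are true, and $x(\Gate(c,i),j)=1$. Passing through the five nodes bonus, $\En$, $\Gate$, $\Lin$ and $\Pass$, we get
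\[
y\ge\min\{y+\beta,\ h_{j-1}\}-40f .
\]
Since $\beta=41f$, this forces $y\ge h_{j-1}-40f$.

The node $\Pass_j(c_j)$ is a child of $\Key_j(\bot,k_j(\bot))$ and of every true $\Other_j$. A true $\Bit_j$ has bit $1$ at its true child. All children of a true $\Key_j(v,\cdot)$ with $v\ne\bot$ are true, and a true $\Not_j$ has a true child. These chains have at most $4L+3$ nodes, so every true node of stage $j$ has
\[
w\ge h_{j-1}-8f(4L+8)=h_j .
\]
Therefore $w(\Out)\ge h_J-16f\ge U-8fnL\ge3U/4$.

\paragraph{Broken network}
From $\Out$, nature picks the broken stage, in which every $\Pass$ node is false. From a false node of stage $j$ it plays as follows.
\begin{itemize}
\item The children of a false $\Other_j$, $\Not_j$ or $\Key_j(\bot,\cdot)$ are false nodes of stage $j$. At any other false $\Key_j$, nature moves to a false $\Bit_j$.
\item At the cells of a false $\Bit_j(v,p,\sigma)$, nature plays the kernel indexed by $k_j(v^-)$, whose bit is $0$. The agent can leave this node only for a false $\Key_j(v^-,\cdot)$.
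\item At a false $\Pass_j(c)$ with $c=c_{j'}$ for some $j'<j$, nature moves to the false node $\Other_{j'}(c)$.
\item At any other false $\Pass_j(c)$, nature moves to $\Lin_j(c,i)$ with $i=k_j(c)$. The children $\Key_{j'}(c,i)$ are false by regularity. At $\Gate(c,i)$ nature plays kernel $j$, whose bit is $0$, so the agent can leave only for $\En_{j'}(c,i)$ with $j'\ne j$. If $j'>j$, nature moves from there to the false node $\Not_j(c,i)$. If $j'<j$, it moves through the bonus node to $\Pass_{j'}(c)$, which is false because $c\ne c_{j'}$.
\end{itemize}
The play never meets a needle. The stage of the most recent false node never increases, and it decreases after every bonus node. The agent thus collects fewer than $J$ bonuses, and $u(\Out)\le J\beta\le U/4$.
\end{proof}

\subsection{Hiding a broken stage}\label{sec:hide}
For a fixed vector $x$ of all bits, let $\Pb_x$ be the law of the transcript, with the needle positions random. Let $N_D$ be the number of reads of bits in a set $D$, and put $\tau_m=\eta^2mA/(2\kappa)$.

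\begin{lem}\label{lem:bits}
Suppose that $x$ and $x'$ agree outside a set $D$ of bits, all of which belong to nodes of width $m$. Then
\[
\TV(\Pb_x,\Pb_{x'})\le\eta+\Pb_x(N_D>\tau_m)\le\eta+\E_xN_D/\tau_m .
\]
\end{lem}
\begin{proof}
Stop the learner before it exceeds $\tau_m$ reads in $D$. Let $x^0$ be $x$ with the bits in $D$ set to zero. Under $x^0$ the transcript is independent of the positions drawn for $D$, so at most $\tau_m/(mA)$ reads hit these positions in expectation. Moreover,
\[
\mathrm{KL}\big(\mathrm{Ber}(1/H)\,\|\,\mathrm{Ber}(1/H-\alpha)\big)\le\frac{\alpha^2}{(1/H-\alpha)(1-1/H+\alpha)}\le\kappa .
\]
By convexity and the chain rule, the divergence from the stopped law under $x^0$ to the stopped law under $x$, or under $x'$, is at most $\kappa\tau_m/(mA)=\eta^2/2$. By Pinsker's inequality, both are within total variation $\eta/2$ of the law under $x^0$. Now apply (\ref{eq:stop}) and Markov's inequality.
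\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We omit the index $j$ and write $c^*$ for the seed. Let $\gE$ be the event that the stage's bit of $\Gate(c^*,k(c^*))$ is read more than $\tau_n$ times. This is the only bit changed by breaking the stage. By Lemma~\ref{lem:bits}, the total variation in question is at most $\eta+\Pb(\gE)$, where $\Pb$ refers to the broken stage.

We bound $\Pb(\gE)$ through a sequence of experiments. To \emph{refresh} a vertex $v$ means to draw $k(v)$ uniformly and independently, instead of taking it from the table. The tables remain uniform, and the keys below $v$ are computed from the new key. The experiment before the refresh can be recovered from the one after it by overwriting the entry $F_v(k(v^-))$ with $k(v)$. This coupling keeps all keys, and it changes only the bits of that entry. We apply Lemma~\ref{lem:bits} conditionally on the keys and tables, and then average.

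\paragraph{Step 1: the root}
Let $\gW_0$ be the broken stage with the root refreshed. In $\gW_0$ the seed is independent of all bits, and hence of the transcript. The entry $k(\bot)$ of the root table therefore receives at most $T_0/n\le\eta\,\tau_{n^6}$ reads in expectation. Passing to $\gW_0$ changes the probability of $\gE$ by at most $2\eta$.

\paragraph{Step 2: budgets along one path}
Let $v_0,\dots,v_{2L}=c^*$ be the path from the root to the seed. For each $\ell\in[2L]$, allow at most $T_0/(\eta2^{\ell-1})$ reads in the tables of the two children of $v_{\ell-1}$. Allow at most $T_0/(\eta n^2)$ reads of the stage's $\Gate$ bits in group $c^*$.

In $\gW_0$ the path is uniform and independent of the transcript. By Markov's inequality, one of these budgets is exceeded with probability at most $(2L+1)\eta$. From now on we condition on $c^*=c$ and stop the learner before it exceeds any of the budgets.

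\paragraph{Step 3: down the path}
For $\ell=1,\dots,2L$, obtain $\gW_\ell$ from $\gW_{\ell-1}$ by refreshing both children of $v_{\ell-1}$. In $\gW_\ell$ the key $k(v_{\ell-1})$ is uniform, and no bit depends on it. The two table entries that it indexes have width $m=n^62^{-\ell}$. In expectation they receive at most
\[
\frac1n\cdot\frac{T_0}{\eta2^{\ell-1}}=\eta\,\tau_m
\]
reads. Each of the $2L$ replacements thus changes the probability of $\gE$ by at most $2\eta$.

\paragraph{Step 4: the defect}
In $\gW_{2L}$ the defect $k(c)$ is uniform, and it only determines which $\Gate$ bit of group $c$ is zero. Set that bit to one. The defect is now independent of the transcript, so its bit receives at most
\[
\frac1{n^4}\cdot\frac{T_0}{\eta n^2}=\frac{\eta\,\tau_n}2
\]
reads in expectation. In this last experiment $\gE$ has probability at most $\eta/2$. By Lemma~\ref{lem:bits}, it has probability at most $2\eta$ in $\gW_{2L}$.

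\medskip
Adding all terms, the total variation is at most
\[
\eta+2\eta+(2L+1)\eta+4L\eta+2\eta=6(L+1)\eta=\frac1{16}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Under the assumptions, $M=\min\{A,B,H\}$. We enlarge $M_0$ if necessary, so that $cH\ge1$ and $c\log^7M\ge1$.

For the first part, the lower bound is Theorem~\ref{thm:low}. If $M=H$, the upper bound is Theorem~\ref{thm:up}, because a generative model can simulate the online protocol. Otherwise $(A+B)M\ge AB$, and we use the following result of \citet{zhang}. For $\epsilon\le1$, drawing $\tilde O(H^3/\epsilon^2)$ samples from every triple $(s,a,b)$ and solving the empirical game with a smooth planner, such as an entropy-regularized one, gives an $\epsilon$-Nash equilibrium with high probability.

For the second part, the upper bound is Theorem~\ref{thm:up} with $\delta=1/K$. For the lower bound, run any online learner and return $\pi_k$ for a uniform $k\in[K]$. Stop it if it would draw more than $28HK$ samples, which by Markov's inequality has probability at most $1/14$. Choose
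\[
\epsilon=\sqrt{\frac{c\,S(A+B)H^3}{28K\log^7H}}\le cH .
\]
By Theorem~\ref{thm:low}, there is an instance on which, with probability at least $1/14$, the learner is not stopped and $\pi_k$ is not $\epsilon$-optimal. The expected regret on that instance is at least $K\epsilon/14$. \qed

\section{Auxiliary lemmas}
\begin{lem}[Second-order bound for the bandit routine]\label{lem:bandit}
Run (\ref{eq:omd}) for $\ell$ rounds with $\iota\ge\max\{1,\log\ell\}$ and $\lambda|Y_t|\le1/16$. Let $m_t(a)$ be the conditional mean of $Y_t$ given the past and $a_t=a$. With probability at least $1-A(2+\log_2\ell)e^{-\iota}$,
\[
\max_a\sum_tm_t(a)\le\sum_t(Y_t+13\lambda Y_t^2)+\frac{2A\iota^2}\lambda .
\]
\end{lem}
\begin{proof}
Let $y_t=\lambda Y_t/\iota$ and $\tilde m_t=\lambda m_t/\iota$. Put $z_t=y_t+8\iota y_t^2$ and $\hat y_t(a)=y_t\mathbb I\{a_t=a\}/\mu_t(a)$.

Fix $a$ and $R\in\{A,2A,\dots,2^{\lceil\log_2\ell\rceil}A\}$, and put $\xi=8\iota/R$. The event $\rho_t(a)\le R$ is determined by the past, and on it $|\xi\hat y_t(a)|\le1/2$. For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. The product over these rounds of
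\[
\exp\big(\xi\tilde m_t(a)-\xi\hat y_t(a)-\xi^2\hat y_t(a)^2\big)
\]
is therefore a supermartingale, and it stays below $e^\iota$ with probability at least $1-e^{-\iota}$.

Take a union bound over $a$ and $R$, and choose $R\in[\rho_\ell(a),2\rho_\ell(a)]$. Then $\xi/\mu_t(a)\le8\iota$ and $\iota/\xi\le\rho_\ell(a)/4$, so for every $a$,
\begin{equation}\label{eq:dom}
\sum_t\tilde m_t(a)\le\sum_t\frac{z_t\mathbb I\{a_t=a\}}{\mu_t(a)}+\frac{\rho_\ell(a)}4=\sum_tg_t(a).
\end{equation}

Write $x_t(a)=\mu_t(a)g_t(a)=z_t\mathbb I\{a_t=a\}+d_t(a)$, where $d_t(a)=(1-\rho_{t-1}(a)/\rho_t(a))/4$. Then $|x_t(a)|\le1/2$ and $\sum_td_t(a)\le(1+\log\ell)/4$. For any feasible $\mu$, the optimality condition of (\ref{eq:omd}) gives
\[
\langle\mu-\mu_t,g_t\rangle\le D(\mu,\mu_t)-D(\mu,\mu_{t+1})+\sup_{\mu'>0}\big(\langle\mu'-\mu_t,g_t\rangle-D(\mu',\mu_t)\big).
\]
The supremum equals $\sum_a(-x_t(a)-\log(1-x_t(a)))\le\sum_ax_t(a)^2$. Also $D(\mu,\mu_1)\le A\log\ell$ and $|z_t|\le\frac32|y_t|$. Summing over $t$,
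\[
\sum_t\langle\mu,g_t\rangle\le A\log\ell+\sum_t(z_t+2z_t^2)+\frac32\sum_{t,a}d_t(a)\le\sum_t(y_t+13\iota y_t^2)+\frac74A\iota .
\]
Let $\mu$ put weight $1-1/\ell$ on $a$ and spread the rest uniformly. Then $\sum_t\tilde m_t(a)\le\sum_t\langle\mu,\tilde m_t\rangle+1/8$. Combine this with (\ref{eq:dom}) and multiply by $\iota/\lambda$.
\end{proof}

\end{document}
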